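# Simulating a Coherent Risk Measure with Many Scenarios: Asymptotically Minimax Cost at Every Fixed Confidence Level

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A coherent risk measure built from $k$ generalized scenarios is the largest of $k$ expectations. Lesnevski (2006) constructed confidence intervals of fixed width $L$ for this maximum and proved their coverage for normal output. When the means are tied, the cost per scenario of those intervals grows like $\log k$.

We give a procedure with the same finite-sample coverage whenever the standardized outputs belong to a known class with uniformly integrable squares. The variances $\sigma_i^2$ may be unknown and unequal. For any fixed lower and upper error probabilities $\alpha_a,\alpha_b<1/2$, we show that the least possible worst-case expected cost is asymptotic to
$$2(1-\alpha_a)\log\frac{1-\alpha_a}{\alpha_b}\;\sum_{i=1}^k\frac{\sigma_i^2}{L^2}.$$
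The limit is one in which every scenario's share of the total variance vanishes and the average variance is large relative to $L^2$. Our procedure attains this constant to any prescribed tolerance. In the same sense, for independent normal systems, it attains the optimal average cost under every i.i.d. prior on the means that is bounded above, without knowing the prior. It uses $2\log^*k+O(1)$ stages, and a cost linear in $k$ requires $\log^*k-O(1)$ stages.

# CHAPTER 1. Introduction

A risk manager who does not trust a single model can evaluate the expected loss under several probability measures and report the largest value. The result is a coherent risk measure in the sense of Artzner et al. (1999). Scenarios are often formed by combining levels of several factors, so their number grows quickly, and each expectation must be simulated. We call scenario $i$ a *system*, write $\mu_i$ and $\sigma_i^2$ for the mean and variance of its output, and let $\mu_{[k]}:=\max_i\mu_i$.

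Chen and Dudewicz (1976) gave a two-stage, fixed-width confidence interval for $\mu_{[k]}$. Lesnevski (2006) added screening, variance reduction and adaptive restarting. Proposition B.3.1 of that dissertation establishes coverage of the resulting procedure under normality, while efficiency and robustness are studied by approximations and experiments. If $K$ systems survive pre-screening, the sample size required of system $i$ is about
$$\left(z_{1-\alpha_a/K}+z_{1-\alpha_b}\right)^2\sigma_i^2/L^2, \tag{1.1}$$
where $z_p$ is a standard normal quantile. Screening rarely removes a system tied for the best, so with many ties the coefficient in (1.1) grows like $2\log k$.

Later work in the bandit literature improves on this in two ways. First, for outputs with a known sub-Gaussian scale, median elimination (Even-Dar et al., 2006) followed by estimation of the selected mean removes the factor $\log k$, with a suboptimal constant. Second, Osogami et al. (2025) find the optimal leading constant for estimating the best mean as the error probability tends to zero with the systems fixed. Theirs is the closest result that we know. For the different problem of selection, Hassidim et al. (2020) study the leading constant with many systems, and Aronow et al. (2026) and Yao et al. (2026) determine the instance-wise cost up to constant factors. None of these results gives the optimal constant for an interval at a confidence level such as 95% or 99%.

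*We determine this constant for many systems at every fixed confidence level, and approach it with a procedure whose coverage guarantee does not require normality.* For example, take $\alpha_a=0.8\%$ and $\alpha_b=0.2\%$. The coefficient in (1.1) is about 47 for $K=256$ and about 28 for $K=1$. The optimal worst-case coefficient converges to about 12.3. In the limit, each system thus costs less than half as much as the usual interval for its mean alone.

Several ingredients are borrowed. We screen with tests of power one (Robbins, 1970), whose Bayes versions were studied by Lerche (1986). Malloy and Nowak (2014) used coordinate-wise sequential tests to avoid a logarithm of the dimension in sparse recovery. Learning a rule from the ensemble of systems is the compound-decision idea of Robbins (1951). Guaranteed intervals for one mean under moment-ratio conditions are due to Hickernell et al. (2013) and Kunsch et al. (2019). Elimination schedules with $\log^*k$ rounds, and corresponding lower bounds for selection, are due to Agarwal et al. (2017).

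Chapter 2 sets out the assumptions and a one-system problem that governs the cost. Chapter 3 describes the procedure and states the results. Appendix A contains the algorithms and Appendix B the remaining proofs.

# CHAPTER 2. A Framework for Many Systems

## 2.1. Assumptions and Notation

Let $k\ge2$. The outputs $X_{i1},X_{i2},\ldots$ of system $i$ are i.i.d., with unknown mean $\mu_i$ and unknown variance $\sigma_i^2\in(0,\infty)$. We simulate different systems independently. The law of $(X_{i1}-\mu_i)/\sigma_i$ is an unknown member of a known class $\mathcal F$ of laws with mean 0 and variance 1. We assume that $\mathcal F$ contains the standard normal law and that
$$\lim_{t\to\infty}\ \sup_{F\in\mathcal F}\int_{|z|>t}z^2\,F(dz)=0. \tag{2.1}$$
A bound on the kurtosis suffices, as does a bound on any standardized absolute moment of order above two. Without some restriction, no valid interval exists even for one mean (Bahadur and Savage, 1956).

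A *procedure* samples in stages. It chooses each stage's sample sizes from earlier data and its own random numbers. It stops almost surely, after $N$ observations in total, and reports $[U-L,U]$. Given $\alpha_a,\alpha_b\in(0,1/2)$, it is *valid* if
$$\Pr\{\mu_{[k]}<U-L\}\le\alpha_a\quad\text{and}\quad\Pr\{\mu_{[k]}>U\}\le\alpha_b \tag{2.2}$$
for all systems satisfying these assumptions.

This setting accommodates the normal control-variate model of Lesnevski (2006). One fits the regression coefficients on a preliminary sample and then holds them fixed. Conditional on that sample, the controlled outputs are i.i.d. normal with mean $\mu_i$, so our procedure applies to them.

Define
$$n:=\sum_i\frac{\sigma_i^2}{L^2},\qquad n_{\max}:=\max_i\frac{\sigma_i^2}{L^2},\qquad p_i:=\frac{\sigma_i^2}{\sum_j\sigma_j^2},\qquad \lambda:=\frac{\alpha_b}{1-\alpha_a}.$$
Logarithms are natural, and $\log^*k$ is the number of times the logarithm must be applied to $k$ to reach a value of at most 1. Constants $C_0$ depend only on $\alpha_a,\alpha_b$. Constants $C_1$ may also depend on $\mathcal F$ and on a tolerance $\epsilon$. Both may change from line to line.

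## 2.2. Screening a Single System

Under $\Pr_\theta$, let $W$ be a Brownian motion with drift $\theta$ and unit variance. It represents the evidence that system $i$ lies below a proposed upper limit $u$. The drift is $(u-\mu_i)/L$, and one unit of time corresponds to $\sigma_i^2/L^2$ observations.

A *rule* is a possibly randomized stopping time $\tau\in[0,\infty]$ of $W$, at which the system is screened out. It has *level* $g$ if $\Pr_\theta\{\tau<\infty\}\le g$ for every $\theta<0$. If $u=\mu_{[k]}+L$, a system lying $xL$ below the best has drift $1+x$. For a distribution $G$ of such gaps on $[0,\infty)$, put
$$v_g(G):=\inf_{\tau\text{ of level }g}\int \mathrm E_{1+x}[\tau]\,G(dx),\qquad V(G):=(1-\alpha_a)\,v_\lambda(G).$$
Also put
$$c^*:=2(1-\alpha_a)\log(1/\lambda).$$

For $0<g<1$, the one-sided sequential probability ratio test is
$$H_g:=\inf\{t: W(t)-t/2\ge\log(1/g)\}.$$
The first-passage formulas for Brownian motion show that $H_g$ has level $g$ and that, for $\theta\ge1$,
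$$\mathrm E_\theta[H_g]=\frac{\log(1/g)}{\theta-1/2},\qquad \mathrm E_\theta[H_g^2]\le \mathrm E_1[H_g^2]=4\log^2(1/g)+8\log(1/g). \tag{2.3}$$
On $[0,T]$, the laws of $W$ under two drifts are within total variation distance $\sqrt T|\theta-\theta'|$. Hence every rule satisfies
$$\left|\mathrm E_\theta[\tau\wedge T]-\mathrm E_{\theta'}[\tau\wedge T]\right|\le T^{3/2}|\theta-\theta'|. \tag{2.4}$$

**Proposition 2.2.1.** *The following hold for every $G$.*

*(a) We have $c^*\int(1+x)^{-2}G(dx)\le V(G)\le c^*\int(1+2x)^{-1}G(dx)$. In particular $V(G)\le c^*$, with equality for the point mass at 0.*

*(b) If $\lambda/2\le g\le g'$, then $v_g(G)\le v_{g'}(G)+C_0(g'-g)$.*

*(c) There is a function $\omega$, depending only on $\alpha_a,\alpha_b$ and satisfying $\omega(z)\to0$ as $z\to0$, such that $v_\lambda(G')\le v_\lambda(G)+\omega(z)$ whenever $G$ and $G'$ can be coupled to differ by at most $z$.*

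**Proof.** (a) The rule $H_\lambda$ gives the upper bound. If $\tau$ has level $\lambda$, continuity in $\theta$ on each finite horizon gives $\Pr_0\{\tau<\infty\}\le\lambda$. If also $\mathrm E_\theta[\tau]<\infty$, then Jensen's inequality and Wald's identity give
$$\lambda\ge\mathrm E_\theta\left[e^{-\theta W(\tau)+\theta^2\tau/2}\right]\ge e^{-\theta^2\mathrm E_\theta[\tau]/2}.$$
This yields the lower bound.

(b) Replace a rule of level $g'$ by $H_{\lambda/4}$ with probability $(g'-g)/(g'-\lambda/4)$, which is at most $4(g'-g)/\lambda$. The mixture has level $g$, and (2.3) bounds the added cost.

(c) If $\tau$ has level $\lambda$, then $\tau\wedge H_g$ has level $\lambda+g$. For $\theta,\theta'\ge1$ with $|\theta-\theta'|\le z$, Inequality (2.4) gives
$$\mathrm E_{\theta'}[\tau\wedge H_g]\le\mathrm E_\theta[\tau]+T^{3/2}z+\mathrm E_1[H_g^2]/T.$$
By (b), we may take $\omega(z):=\inf_{g,T}\{C_0g+T^{3/2}z+\mathrm E_1[H_g^2]/T\}$. □

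# CHAPTER 3. An Adaptive Procedure

## 3.1. The Three Phases

The procedure, specified as Algorithm A.3, starts with a pilot sample whose size per system does not depend on $k$.

*Phase I: Calibration.* We draw a bounded number of systems at random and estimate their means accurately. The largest estimate supplies a provisional interval $[u-L,u]$. The estimated gaps determine a screening rule.

*Phase II: Screening.* Every system is tested against $u$ with this rule. The upper limit can be harmed only by screening out the best system, so the level of the rule need not be divided by $k$.

*Phase III: Clean-up.* The survivors carry a small expected share of the total variance. We estimate their largest mean by a cruder method, and move the interval upward if necessary.

The procedure also abstains with probability slightly below $\alpha_a$, reporting a conservative upper limit from the pilot alone. This step accounts for the factors $1-\alpha_a$ in $c^*$. If it is omitted and $\lambda$ is replaced by $\alpha_b$, the same proof gives the worst-case coefficient $2\log(1/\alpha_b)$. In the example of Chapter 1, this is 12.4 rather than 12.3.

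## 3.2. Validity and Efficiency

Fix a tolerance $0<\epsilon\le\min\{\alpha_a,\alpha_b\}/22$. Let $y$ be the largest number such that $\sum_{i:\mu_i\ge y}p_i\ge\epsilon$. Let $G_\epsilon$ put mass $p_i$ at $(y-\mu_i)^+/L$ for each $i$. Thus $G_\epsilon$ is the variance-weighted distribution of the gaps, measured from an upper quantile of the means.

**Proposition 3.2.1.** *Under the assumptions of Section 2.1, Algorithm A.3 is valid for every $k$ and $L$. It uses at most $2\log^*k+C_1$ stages, and for every configuration*
$$\mathrm E[N]\le\big(V(G_\epsilon)+C_0\,\epsilon\log(1/\epsilon)\big)\,n+C_1(n_{\max}+k). \tag{3.1}$$

The lower bound has the same form. It applies to fully sequential procedures, even if they know the variances and the distribution of the gaps.

**Proposition 3.2.2.** *Consider independent normal systems with given variances, and a procedure satisfying (2.2) for all their mean vectors. Let $G$ be any distribution on $[0,\infty)$, let $y_0\in\mathbb R$, and let $\mu_i=y_0-L\Delta_i$, where the $\Delta_i$ are i.i.d. with law $G$. Averaged over these means,*
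$$\mathrm E[N]\ge\big(V(G)-C_0\,\epsilon\log(1/\epsilon)\big)\,n-c^*\epsilon^{-4}n_{\max}. \tag{3.2}$$

The usual change-of-measure argument treats each system separately, and so lets each of them spend the whole of $\alpha_a$. It gives a constant smaller than $c^*$. Our proof closes the gap by showing that the event $\{U\le y_0+L\}$ is nearly independent of any one system's data, with boundedly many exceptions.

**Proposition 3.2.3.** *Fix $\alpha_a,\alpha_b$ and $\mathcal F$. Let $k$, $L$ and the variances vary so that $n/(n_{\max}+k)\to\infty$.*

*(a) With the supremum taken over all means and all standardized laws in $\mathcal F$,*
$$\frac1n\ \inf_{\text{valid procedures}}\ \sup\ \mathrm E[N]\longrightarrow c^*.$$

*(b) For independent normal systems with random means as in Proposition 3.2.2, where $G$ is fixed and has 0 in its support,*
$$\frac1n\ \inf_{\text{valid procedures}}\mathrm E[N]\longrightarrow V(G).$$

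*In both cases, the upper limit of the corresponding ratio for Algorithm A.3 tends to the optimal value as $\epsilon\to0$. The algorithm is not given $G$, $y_0$ or the variances.*

The number of stages in Proposition 3.2.1 is optimal up to a factor of two and an additive constant.

**Proposition 3.2.4.** *Consider independent normal systems with a known common variance. Suppose that a procedure satisfies (2.2) for all mean vectors, never uses more than $r$ stages, and has $\mathrm E[N]\le An$ when all means are zero. Then $r\ge\log^*k-C$, where $C$ depends only on $A,\alpha_a,\alpha_b$.*

## 3.3. Conclusions

With many scenarios, the optimal cost of a fixed-width interval at a fixed confidence level is governed by a one-system stopping problem. Its worst-case value is $c^*$. Unknown variances and non-normal output satisfying (2.1) add nothing to this value at first order.

The results have three limitations. First, the constant $C_1$ is large, and we claim no numerical gain at any particular $k$. Second, optimality holds in the minimax and average senses of Proposition 3.2.3. We do not claim it at each configuration, and pre-screening remains useful when one system is far ahead of the rest. Third, the lower bounds concern independent systems. Strong correlation under common random numbers may permit further savings.

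# APPENDIX A. Algorithms

In both appendices, outputs are measured in units of $L$, so that $L=1$. Every sampling step uses fresh observations. Different systems are processed in parallel within a stage.

## A.1. An Algorithm for One Mean

This is a two-stage median-of-means method of the kind analyzed by Kunsch et al. (2019). Its inputs are an accuracy $\rho>0$ and an error probability $\gamma\le1/2$.

(1) PARAMETERS: Let $q$ be the least odd integer that is at least $8\log(2/\gamma)$. Let $n_{\mathcal F}$ be such that, for every law in $\mathcal F$, the sample variance of $n_{\mathcal F}$ observations is below $1/2$ with probability at most $1/4$. It exists by (B.1) below.

(2) FIRST STAGE: Let $M$ be the median of $q$ independent sample variances, each from $n_{\mathcal F}$ observations.

(3) SECOND STAGE: Return the median of $q$ independent sample averages, each from $1+\lfloor8M/\rho^2\rfloor$ observations.

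## A.2. The Clean-up Algorithm

The inputs are a nonempty set $I_1$ of systems and an error probability $\gamma\le1/2$. Put $m_1:=10$, $m_{s+1}:=\lceil e^{m_s}\rceil$ and $\gamma_s:=\gamma/m_s^2$. Perform Steps 1–3 for $s=1,2,\ldots$ until no system remains.

(1) SIMULATION: For each $i\in I_s$, obtain $\widehat\mu_i$ from Algorithm A.1 with inputs $(1/2,\gamma_s)$. During its first stage, also generate an independent copy $M_i'$ of the statistic $M$.

(2) MARKING: If $|I_s|\le m_s$, mark every system in $I_s$. Otherwise, mark the results of $m_s$ independent draws from $I_s$ with probabilities proportional to $1+M_i'$.

(3) SCREENING: Let $\ell_s$ be the largest estimate of a marked system. Set $I_{s+1}\leftarrow\{i\in I_s:\widehat\mu_i>\ell_s\}$.

(4) OUTPUT: Return $\max_s\ell_s$.

## A.3. The Adaptive Algorithm

(1) PARAMETERS: Choose the following, in order.

- Let $T$ be a multiple of $\epsilon$ with $T\ge\max\{4,\,C_{\mathcal F}\,\epsilon^{-1}\log(1/\epsilon)\}$, where $C_{\mathcal F}$ is the constant of Proposition B.1.1. Put $\Theta:=1/2+\epsilon^{-1}\log(1/\epsilon)$ and $\Lambda:=3T+\Theta T^{3/2}$.
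- Let $\delta>0$ satisfy $\delta T^{3/2}\le\epsilon$ and $\omega(3\delta)\le\epsilon$. In particular, $\delta\le\epsilon/8$.
- Let the integer $m$ satisfy $(1-\epsilon)^m\le\delta$ and $\Lambda\le\epsilon\sqrt m$.
- Let $n_0$ be large enough for Proposition B.1.2.

(2) PILOT: Compute each system's sample average $\bar X_i$ and sample variance $S_i^2$ from $n_0$ observations.

(3) ABSTENTION: With probability $\alpha_a-2\epsilon$, independently of the data, set $U\leftarrow\max_i(\bar X_i+S_i)$ and stop.

(4) PHASE I: Draw indices $J_1,\ldots,J_m$ independently with probabilities proportional to $S_i^2$, or uniformly if all $S_i$ vanish. Estimate $\mu_{J_j}$ by $\widetilde\mu_j$, using Algorithm A.1 with inputs $(\delta,\delta/m)$. Set
$$u\leftarrow\max_j\widetilde\mu_j-\delta+1.$$
Let $\widehat G$ be the empirical law of the numbers $\max_h\widetilde\mu_h-\widetilde\mu_j$, each rounded down to a multiple of $\delta$. Choose a rule $\tau^\circ$ of level $\lambda-11\epsilon$ with
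$$\int\mathrm E_{1+x}[\tau^\circ]\,\widehat G(dx)\le v_{\lambda-11\epsilon}(\widehat G)+\epsilon.$$
There are countably many possible $\widehat G$, so this choice is measurable. Set $\tau\leftarrow\tau^\circ\wedge H_\epsilon$, a rule of level $\lambda-10\epsilon$.

(5) PHASE II: For each system, set
$$B_i\leftarrow n_0+\left\lceil\frac{\epsilon S_i^2}{1-\epsilon}\right\rceil,\qquad c_i\leftarrow\sqrt{1-\epsilon S_i^2/B_i},\qquad W_i(0)\leftarrow0.$$
At stage $j=1,\ldots,T/\epsilon$, take the average $Y_{ij}$ of $B_i$ new observations from each remaining system, and set
$$W_i(j\epsilon)\leftarrow W_i((j-1)\epsilon)+\epsilon(u-Y_{ij})+\sqrt\epsilon\,c_i\,\xi_{ij}.$$
Here the $\xi_{ij}$ are independent standard normal variables generated by the procedure. Interpolate with an independent Brownian bridge. Let $\tau_i$ be the rule $\tau$ applied to $W_i$, and screen out system $i$ if $\tau_i\le j\epsilon$.

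(6) PHASE III: If no system remains, set $U\leftarrow u$. Otherwise, apply Algorithm A.2 to the survivors with $\gamma=\epsilon$. If it returns $\widehat\mu$, set $U\leftarrow\max\{u,\widehat\mu+1/2\}$.

# APPENDIX B. Proofs

## B.1. Properties of the Components

For $j$ observations from $F\in\mathcal F$, let $S^2(j)$ be the sample variance and $Z(j)$ the sum divided by $\sqrt j$. Let $d_1$ be the Wasserstein distance, that is, the least expected absolute difference under a coupling. As $j\to\infty$,
$$\sup_{F\in\mathcal F}\mathrm E|S^2(j)-1|\to0\quad\text{and}\quad\sup_{F\in\mathcal F}d_1\big(Z(j),\mathcal N(0,1)\big)\to0. \tag{B.1}$$

For the first limit, truncate at $t$. The average of the squared observations differs from 1 in $L^1$ by at most $t/\sqrt j+2\int_{|z|>t}z^2F(dz)$, and the squared sample average has expectation $1/j$. Now apply (2.1).

For the second limit, (2.1) gives Lindeberg's condition along any sequence of laws in $\mathcal F$. Bounded second moments turn the resulting weak convergence into convergence in $d_1$. Since the sequence is arbitrary, the convergence is uniform.

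**Proposition B.1.1.** *There is a constant $C_{\mathcal F}$, depending only on $\mathcal F$, with the following properties.*

*(a) Algorithm A.1 errs by more than $\rho$ with probability at most $\gamma$. On a system with variance $\sigma^2$, its expected cost is at most $C_{\mathcal F}(1+\sigma^2/\rho^2)\log(1/\gamma)$.*

*(b) The output of Algorithm A.2 differs from $\max_{i\in I_1}\mu_i$ by more than $1/2$ with probability at most $\gamma$. The algorithm uses at most $2\log^*k$ stages, and its expected cost is at most $C_{\mathcal F}\log(1/\gamma)\sum_{i\in I_1}(1+\sigma_i^2)$.*

**Proof.** (a) Hoeffding's inequality gives $\Pr\{M<\sigma^2/2\}\le e^{-q/8}\le\gamma/2$. When $M\ge\sigma^2/2$, Chebyshev's inequality shows that each second-stage average errs by more than $\rho$ with conditional probability at most $1/4$. Their median then does so with probability at most $\gamma/2$. A median of nonnegative numbers is at most twice their average, so $\mathrm E[M]\le2\sigma^2$. This bounds the cost.

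(b) A round in which every system is marked is the last. Since $m_s\ge k$ for $s=\log^*k$, there are at most $\log^*k$ rounds, each of two stages.

Fix a best system of $I_1$. Given the past, the marks in round $s$ are independent of that round's estimates. The probability that, in some round, the estimate of this best system or of a marked system errs by more than $1/2$ is therefore at most
$$\sum_s(m_s+1)\gamma_s\le\gamma.$$
Outside this event, every $\ell_s$ is at most $\max_{I_1}\mu_i+1/2$. In the round that removes the best system, $\ell_s\ge\max_{I_1}\mu_i-1/2$.

For the cost, let $Q_s:=\sum_{i\in I_s}(1+\sigma_i^2)$. Given the estimates and the $M_i'$, one further weighted draw has an estimate strictly above those of all $m_s$ marked draws with probability at most $1/(m_s+1)$. So the expected surviving fraction of the weight $\sum_{I_s}(1+M_i')$ is at most $1/(m_s+1)$. This is also true when every system is marked.

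We have $1+\sigma_i^2\le2(1+M_i')$ unless $M_i'<\sigma_i^2/2$. We also have $\mathrm E[1+M_i']\le2(1+\sigma_i^2)$. Consequently,
$$\mathrm E[Q_{s+1}]\le\left(\frac4{m_s+1}+\gamma_s\right)\mathrm E[Q_s]\le\frac5{m_s}\mathrm E[Q_s].$$
By (a), the expected cost of round $s+1$ is at most a constant times
$$m_s\log(1/\gamma)\,\mathrm E[Q_{s+1}]\le5\log(1/\gamma)\,\mathrm E[Q_s]\le5\log(1/\gamma)\,2^{1-s}Q_1.$$
Summing over $s$ and adding the first round proves the claim. □

**Proposition B.1.2.** *If $n_0$ is sufficiently large, depending only on $\mathcal F,\epsilon,T,\delta,m$, then the following hold for each system $i$ in Algorithm A.3.*

*(a) $\mathrm E|S_i^2-\sigma_i^2|\le\delta\sigma_i^2/m$.*

*(b) $\Pr\{\bar X_i+S_i<\mu_i\}\le\epsilon$.*

*(c) Regard $W_i$ as generated up to time $T$ whether or not the system is screened out. Outside a pilot event of probability at most $\delta$, its conditional law given Steps 2–4 is within total variation distance $\delta$ of Brownian motion with drift $u-\mu_i$.*

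**Proof.** Part (a) follows from (B.1). The probability in (b) is at most $\Pr\{S_i^2<\sigma_i^2/2\}+2/n_0$, which tends to zero uniformly.

For (c), condition on Steps 2–4. The increments of $W_i$ on the grid are then i.i.d., with the law of
$$\epsilon(u-\mu_i)+\sqrt\epsilon\,\big(c_i\xi-a_iZ(B_i)\big),\qquad a_i^2:=\epsilon\sigma_i^2/B_i,$$
where $\xi$ is an independent standard normal variable. By construction, $c_i^2\ge\epsilon$.

Suppose that $|\sigma_i^2/S_i^2-1|\le\zeta\le1/2$. Then $|a_i^2+c_i^2-1|\le\zeta$ and $a_i^2\le2$. Two normal laws with variance $c_i^2$ and means $x,x'$ are within total variation distance $|x-x'|/c_i$. By coupling, replacing $Z(B_i)$ with a standard normal variable therefore changes the law of an increment by at most
$$\sqrt{2/\epsilon}\;d_1\big(Z(B_i),\mathcal N(0,1)\big).$$
Replacing the variance $a_i^2+c_i^2$ by 1 then changes it by an amount that vanishes as $\zeta\to0$.

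Choose $\zeta$, and then $n_0$, so that these two errors total at most $\delta\epsilon/T$ and the supposition fails with probability at most $\delta$. This is possible by (B.1), because $B_i\ge n_0$. Summing over the $T/\epsilon$ increments gives distance at most $\delta$. Interpolation by bridges cannot increase this distance, and it turns exactly normal increments into Brownian motion with the stated drift. □

## B.2. Validity and Cost of the Adaptive Procedure

**Proof of Proposition 3.2.1.** The number of stages is at most $3+T/\epsilon+2\log^*k$.

*Lower confidence limit.* Suppose that the procedure does not abstain, that all Phase I estimates are accurate to within $\delta$, and that Phase III, if run, is accurate to within $1/2$. Then both $u-1$ and $\widehat\mu-1/2$ are at most $\mu_{[k]}$. Thus
$$\Pr\{\mu_{[k]}<U-1\}\le(\alpha_a-2\epsilon)+\delta+\epsilon\le\alpha_a.$$

*Upper confidence limit.* Fix a best system. By Proposition B.1.2(b), the probability of abstaining with $U<\mu_{[k]}$ is at most $\epsilon$.

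Without abstention, $U<\mu_{[k]}$ implies $u<\mu_{[k]}$, so the drift of the best system is negative. It also implies that this system is screened out or that Phase III errs. The rule $\tau$ has level $\lambda-10\epsilon$, so Proposition B.1.2(c) gives
$$\Pr\{\mu_{[k]}>U\}\le\epsilon+(1-\alpha_a+2\epsilon)(\lambda-10\epsilon)+2\delta+\epsilon.$$
The product is at most $\alpha_b+2\epsilon-5\epsilon$, and $2\delta\le\epsilon$. The right side is therefore at most $\alpha_b$.

*The calibration sample.* Until the last step of the proof, expectations refer to a run that does not abstain. Let $\widehat p$ be the sampling probabilities in Step 4. We have
$$\|\widehat p-p\|_1\le\frac2n\sum_i|S_i^2-\sigma_i^2|.$$
By Proposition B.1.2(a), we can couple $J_1,\ldots,J_m$ with i.i.d. draws $J_1',\ldots,J_m'$ from $p$ so that they all agree with probability at least $1-\delta$.

Write $\nu_j:=\mu_{J_j'}$ and $y':=\max_j\nu_j$. Let $\mathcal G$ be the event that the draws agree, all Phase I estimates are accurate to within $\delta$, and $y'\ge y$. Since $\Pr\{y'<y\}\le(1-\epsilon)^m$, we have $\Pr(\mathcal G^c)\le3\delta$.

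Let $D$ be the supremum distance between the empirical distribution function of the $\nu_j$ and their true distribution function. The inequality $\Pr\{D>t\}\le2e^{-2mt^2}$ (Massart, 1990) gives $\mathrm E[D]\le2/\sqrt m$.

*The chosen rule performs well on the whole population.* Put $f(\theta):=\mathrm E_\theta[\tau\wedge T]$, with the chosen rule $\tau$ held fixed. Then $0\le f\le T$. On $\mathcal G$, divide the systems into three groups.

- If $u-\mu_i>\Theta$, then $f(u-\mu_i)\le\epsilon$ by (2.3), because $\tau\le H_\epsilon$.
- The systems with $\mu_i>u$ have total $p$-weight at most $D$, because no $\nu_j$ exceeds $u$.
- For the rest, consider the function $x\mapsto f(u-x)\mathbf 1\{0\le u-x\le\Theta\}$. By (2.4), its total variation is at most $2T+\Theta T^{3/2}$. Summation by parts shows that its population and sample averages differ by at most $(2T+\Theta T^{3/2})D$.

These bounds hold for every realization in $\mathcal G$, so it does not matter that $u$ and $\tau$ depend on the sample. Each $u-\nu_j$ is within $3\delta$ of one plus the corresponding point of $\widehat G$. Using (2.4) again, we obtain on $\mathcal G$
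$$\begin{aligned}\sum_ip_if(u-\mu_i)&\le\frac1m\sum_jf(u-\nu_j)+\epsilon+\Lambda D\\&\le v_{\lambda-11\epsilon}(\widehat G)+5\epsilon+\Lambda D.\end{aligned} \tag{B.2}$$

*Comparison with $G_\epsilon$.* Fix, independently of the data, a rule $\tau^*$ of level $\lambda$ whose cost under $G_\epsilon$ is at most $v_\lambda(G_\epsilon)+\epsilon$. Define
$$\phi(x):=\begin{cases}\mathrm E_{1+y-x}[\tau^*],&x\le y,\\2\log(1/\epsilon),&x>y.\end{cases}$$
The systems with $\mu_i>y$ have total weight less than $\epsilon$, so
$$\mathrm E[\phi(\nu_j)]\le v_\lambda(G_\epsilon)+\epsilon+2\epsilon\log(1/\epsilon). \tag{B.3}$$

Let $\widetilde G$ be the empirical law of the $y'-\nu_j$. On $\mathcal G$, consider the minimum of two rules: $\tau^*$ applied to the path $W(t)-(y'-y)t$, and $H_\epsilon$ applied to $W$. Because $y'\ge y$, this minimum has level $\lambda+\epsilon$. At drift $1+y'-\nu_j$, its expectation is at most $\phi(\nu_j)$. Therefore
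$$v_{\lambda+\epsilon}(\widetilde G)\le\frac1m\sum_j\phi(\nu_j).$$
Corresponding points of $\widehat G$ and $\widetilde G$ differ by at most $3\delta$. Parts (b) and (c) of Proposition 2.2.1 now give, on $\mathcal G$,
$$v_{\lambda-11\epsilon}(\widehat G)\le\frac1m\sum_j\phi(\nu_j)+C_0\epsilon. \tag{B.4}$$

By Proposition B.1.2(c), $\mathrm E[\tau_i\wedge T]\le\mathrm E[f(u-\mu_i)]+2\delta T$. Combine (B.2)–(B.4), use $f\le T$ off $\mathcal G$, and recall that $\delta T\le\epsilon$ and $\Lambda\mathrm E[D]\le2\epsilon$. The result is
$$\sum_ip_i\,\mathrm E[\tau_i\wedge T]\le v_\lambda(G_\epsilon)+C_0\,\epsilon\log(1/\epsilon). \tag{B.5}$$
By Proposition 2.2.1(a), the right side is at most a constant $C_0$.

*Total cost.* The pilot costs $n_0k$. By Proposition B.1.1(a), Phase I has expected cost at most $C_1(1+n_{\max})$.

In Phase II, system $i$ uses at most $\min\{T/\epsilon,\ 1+(\tau_i\wedge T)/\epsilon\}$ blocks of size $B_i$. It therefore costs at most
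$$\frac{(n_0+1)T}{\epsilon}+\frac{S_i^2\,\big(\epsilon+(\tau_i\wedge T)\big)}{1-\epsilon}.$$
Proposition B.1.2(a) gives $\mathrm E[S_i^2(\tau_i\wedge T)]\le\sigma_i^2(\mathrm E[\tau_i\wedge T]+\delta T)$. By (B.5), the expected cost of Phase II is at most
$$\big(v_\lambda(G_\epsilon)+C_0\,\epsilon\log(1/\epsilon)\big)n+C_1k.$$

System $i$ survives Phase II with probability at most $\mathrm E[\tau_i\wedge T]/T$. By (B.5), Proposition B.1.1(b) and the choice of $T$, Phase III has expected cost at most
$$C_{\mathcal F}\log(1/\epsilon)\,(k+C_0n/T)\le C_1k+C_0\epsilon n.$$
The three phases are run with probability $1-\alpha_a+2\epsilon$. Multiplying by this probability and adding the pilot proves (3.1). □

## B.3. The Lower Bound on Cost

**Proof of Proposition 3.2.2.** By translation, take $y_0=0$. Generate the data of system $i$ from a Brownian motion $W_i$ with drift $1-\mu_i=1+\Delta_i$, by setting
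$$X_{ij}=1-\sigma_i^2\left(W_i(j/\sigma_i^2)-W_i((j-1)/\sigma_i^2)\right).$$
Given $\mu_i$, these variables are i.i.d. $\mathcal N(\mu_i,\sigma_i^2)$. Under the prior, the paths $W_1,\ldots,W_k$ are independent.

Let $\mathcal E$ be the event that the procedure stops with $U\le1$. Since $\mu_{[k]}\le0$, Inequality (2.2) gives $\Pr(\mathcal E)\ge1-\alpha_a$. Let $N_i$ be the number of observations taken from system $i$, and define
$$A_i(t):=\Pr\{\mathcal E,\ N_i\le\sigma_i^2t\mid W_i\}.$$
Here we hold $W_i$ fixed and integrate over the other paths and the procedure's random numbers. Thus $A_i$ is a fixed functional of $W_i$, whatever its drift. It is nondecreasing and right-continuous. Its value at $t$ depends only on the path up to time $t$, because the event can be decided without reading more than $\sigma_i^2t$ observations of system $i$.

*A rule for one system.* Let $R$ be independent and uniform on $(0,1)$, and set
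$$\tau_i':=\inf\{t:A_i(t)\ge(1-\alpha_a)R\}.$$
Given $W_i$, this rule has distribution function $\min\{1,A_i(t)/(1-\alpha_a)\}$.

If $W_i$ is given a drift $\theta<0$, then $\mu_i>1$ and $\mathcal E$ implies a violation of the upper limit. Hence $\mathrm E_\theta[A_i(\infty)]\le\alpha_b$, and $\tau_i'$ has level $\lambda$.

On $[0,\infty)$, the conditional law of $\tau_i'$ is dominated by $dA_i/(1-\alpha_a)$. So, under the prior,
$$\mathrm E\left[\tau_i'\,\mathbf 1\{\tau_i'<\infty\}\right]\le\frac{\mathrm E[N_i]}{(1-\alpha_a)\sigma_i^2}. \tag{B.6}$$

*Most of these rules nearly always stop.* Let $s_i^2$ be the variance of $A_i(\infty)=\Pr(\mathcal E\mid W_i)$ under the prior. By independence, the variables $A_i(\infty)-\Pr(\mathcal E)$ are the projections of $\mathbf 1_{\mathcal E}-\Pr(\mathcal E)$ onto mutually orthogonal subspaces of $L^2$. Bessel's inequality gives $\sum_is_i^2\le1/4$.

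Thus $s_i\le\epsilon^2$ for all but at most $\epsilon^{-4}$ systems. For any system with $s_i\le\epsilon^2$, the bound $\Pr(\mathcal E)\ge1-\alpha_a$ gives
$$\Pr\{\tau_i'=\infty\}=\mathrm E\left[\left(1-\frac{A_i(\infty)}{1-\alpha_a}\right)^+\right]\le\frac{s_i}{1-\alpha_a}\le2\epsilon^2.$$

*Completing the rule.* For such a system, $\tau_i'\wedge H_\epsilon$ has level $\lambda+\epsilon$ and is at most
$$\tau_i'\,\mathbf 1\{\tau_i'<\infty\}+H_\epsilon\,\mathbf 1\{\tau_i'=\infty\}.$$
By (B.6), (2.3) and the Cauchy–Schwarz inequality,
$$v_{\lambda+\epsilon}(G)\le\frac{\mathrm E[N_i]}{(1-\alpha_a)\sigma_i^2}+5\epsilon\log(1/\epsilon).$$
Proposition 2.2.1(b) then gives
$$\mathrm E[N_i]\ge\big(V(G)-C_0\,\epsilon\log(1/\epsilon)\big)\sigma_i^2.$$
Sum over these systems. The omitted systems have total variance at most $\epsilon^{-4}n_{\max}$, and $V(G)\le c^*$. This proves (3.2). □

**Proof of Proposition 3.2.3.** For the lower bounds, apply Proposition 3.2.2, pass to the limit, and let $\epsilon\to0$. In (a), take $G$ to be the point mass at 0. The upper bound in (a) follows from (3.1) and $V(G_\epsilon)\le c^*$.

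For the upper bound in (b), let $z_\epsilon$ be the least $z$ with $G([0,z])\ge2\epsilon$. Since 0 is in the support of $G$, we have $z_\epsilon\to0$ as $\epsilon\to0$. The variable $\sum_ip_i\mathbf 1\{\Delta_i\le z_\epsilon\}$ has mean at least $2\epsilon$ and variance at most $n_{\max}/n$, which tends to zero. Hence $y_0-z_\epsilon\le y\le y_0$ with probability tending to one.

Let $G'$ put mass $p_i$ at $\Delta_i$. On the event just described, corresponding points of $G_\epsilon$ and $G'$ differ by at most $z_\epsilon$. Also $\mathrm E[V(G')]\le V(G)$, because the cost of any fixed rule under $G'$ has expectation equal to its cost under $G$. Since $V$ is bounded, Proposition 2.2.1(c) and (3.1) give
$$\limsup\frac{\mathrm E[N]}n\le V(G)+\omega(z_\epsilon)+C_0\,\epsilon\log(1/\epsilon).$$
Let $\epsilon\to0$. □

## B.4. The Lower Bound on the Number of Stages

**Proof of Proposition 3.2.4.** Assume without loss of generality that $A\ge1$. Let $\sigma^2$ be the common variance and put $g:=1-\alpha_a-\alpha_b$. Under $P_0$, all means are zero. Under $P_i$, system $i$ has mean 2 and the others have mean zero. For $\mathcal E:=\{U\le1\}$, Inequality (2.2) gives $P_0(\mathcal E)-P_i(\mathcal E)\ge g$.

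Let $\sigma^2t_{i,s}$ be the number of observations of system $i$ through stage $s$, with $t_{i,0}=0$. Define
$$x_0:=0,\qquad x_{s+1}:=A\,g^{-2}\,4^{s+2}e^{4x_s}.$$
The event $D_{i,s}:=\{t_{i,s}\le x_s,\ t_{i,s+1}>x_{s+1}\}$ is determined before the data of stage $s+1$ are seen.

After stage $s$, the square of the likelihood ratio $dP_i/dP_0$ equals $e^{4t_{i,s}}$ times the likelihood ratio for mean 4. The Cauchy–Schwarz inequality therefore gives $P_i(D_{i,s})\le e^{2x_s}P_0(D_{i,s})^{1/2}$. By Jensen's and Markov's inequalities,
$$\frac1k\sum_iP_i(D_{i,s})\le e^{2x_s}\sqrt{A/x_{s+1}}=g\,2^{-s-2}.$$
Summing over $s$ gives $k^{-1}\sum_iP_i\{t_{i,r}>x_r\}\le g/2$.

We next truncate the alternative, in the manner of Simchowitz et al. (2017). Under $\widetilde P_i$, only the first $\lfloor\sigma^2x_r\rfloor$ observations of system $i$ have mean 2, and all other observations have mean zero. A direct coupling gives
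$$|\widetilde P_i(\mathcal E)-P_i(\mathcal E)|\le P_i\{t_{i,r}>x_r\}.$$
Under $P_0$, the densities $d\widetilde P_i/dP_0$ are independent, with mean 1 and variance at most $e^{4x_r}$. Hence
$$\left|\frac1k\sum_i\widetilde P_i(\mathcal E)-P_0(\mathcal E)\right|\le\frac{e^{2x_r}}{\sqrt k}.$$
Together, these bounds give $g\le g/2+e^{2x_r}/\sqrt k$. It follows that $k\le4g^{-2}e^{4x_r}\le x_{r+1}$.

Finally, $x_s\ge s$, so $x_{s+1}\le16Ag^{-2}e^{6x_s}$. Put $d:=2\log(192Ag^{-2})$ and $w_s:=12x_s+d$. Then
$$w_{s+1}\le e^{w_s/2}+d\le e^{w_s}.$$
Since $w_0=d$ and $k\le w_{r+1}$, we conclude that $\log^*k\le r+1+\log^*d$. □
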